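# Interchange and shift local search for total weighted tardiness are PLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local search heuristics for the single machine problem $1\|\sum w_iT_i$ usually interchange two jobs or shift one job to another position. For binary encoded data we show that finding a local optimum is PLS-complete for each of these two neighborhoods. It is therefore PLS-hard for every neighborhood containing one of them, such as dynasearch. In both neighborhoods, always moving to a best neighbor can take $2^{\Omega(\sqrt n)}$ steps on $n$ jobs. Unless P = NP, their local optima carry no polynomially computable neighborhood through which a global optimum can always be reached. For the unweighted problem $1\|\sum T_i$ it is NP-complete to decide whether there is a second local optimum with respect to interchanges.

## 1. Introduction

This paper deals with local search for the scheduling problem $1\|\sum w_iT_i$. Each of $n$ jobs has a processing time $p_i$, a weight $w_i$ and a due date $d_i$, all encoded in binary. A solution is a sequence $\pi$ in which one machine processes the jobs without idle time from time 0. If $C_i$ is the completion time of job $i$, we have to minimize

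$$W(\pi)=\sum_i w_i(C_i-d_i)^+,\qquad\text{where } a^+=\max\{a,0\}.$$

Two kinds of operators are standard. An *interchange* exchanges two jobs, which need not be adjacent. A *shift* removes one job and inserts it at any other position. We denote the resulting neighborhoods by $\mathcal N_{\rm int}$ and $\mathcal N_{\rm sh}$. A sequence without a strictly better neighbor is a *local optimum*. *Iterative improvement* moves to a best neighbor until it reaches a local optimum. Heuristics built on these operators perform very well in experiments [3, 6]. A prominent example is dynasearch [2], which combines independent interchanges into one move.

Brucker, Hurink and Werner [1] proposed to search among the local optima themselves, using a *secondary neighborhood*. This requires that local optima can be computed in polynomial time and can be connected by polynomial operators. For $1\|\sum T_i$ with interchanges of adjacent jobs they achieved both, working with a set of representatives of the local optima. They suggested carrying the idea over to other problems.

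We show that, under the usual complexity assumptions, both requirements fail for the standard neighborhoods of $1\|\sum w_iT_i$. For each of $\mathcal N_{\rm int}$ and $\mathcal N_{\rm sh}$:

- finding a local optimum is PLS-complete (Theorem 3.2);
- iterative improvement may need $2^{\Omega(\sqrt n)}$ steps, and predicting its result is PSPACE-complete (Theorem 3.3);
- unless P = NP, there is no polynomial secondary neighborhood in which a global optimum is always reachable (Theorem 3.4).

The hardness in the first statement and the third statement extend to all larger neighborhoods. For $1\|\sum T_i$ we show that the connectivity result of [1] cannot be extended from adjacent to arbitrary interchanges unless P = NP (Corollary 4.1).

The class PLS was introduced by Johnson, Papadimitriou and Yannakakis [7]. It consists of the local search problems for which an initial solution, the objective value and a better neighbor, if there is one, can be computed in polynomial time. A PLS-reduction transforms instances, and maps local optima back to local optima, in polynomial time. A polynomial algorithm of any kind for a PLS-complete problem would thus give one for the whole class.

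PLS-completeness is known for maximum cut [12] and for the traveling salesman problem with exchanges of a large constant number of edges [9]. In scheduling it is known for the makespan on parallel machines when a large constant number of jobs may be moved at once [5]; see also [11] for exponentially long improving sequences. We know of no such result for a single machine problem without setup times. The hardness of finding a second local optimum has been studied for graph and satisfiability problems [8], and the hardness of counting local optima for 2-opt [10].

Two ideas in our proof come from earlier work. Two circuits that are active in turn, with lexicographically weighted gates, were used by Krentel [9] and by Schäffer and Yannakakis [12]. Nested pairs of almost equal jobs encode binary decisions in the NP-hardness proof of Du and Leung [4]. The difficulty here is that jobs influence each other only through sums of processing times, and that each move should change only one decision.

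In Section 2 we simulate an arbitrary local search by single flips, using only convex functions of nested sums and one switch between two objective functions. In Section 3 this system is realized by jobs, once for each neighborhood. Section 4 treats unit weights.

## 2. An auxiliary problem on trees

### 2.1. Basic notions

A *descent problem* is given by Boolean circuits for two functions $F:\{0,1\}^k\to\{0,1\}^k$ and $c:\{0,1\}^k\to\mathbb N_0$ such that

$$F(x)\ne x\quad\text{implies}\quad c(F(x))<c(x).$$

Every instance of a problem in PLS yields a descent problem in polynomial time. We encode the solutions by strings of a fixed length and normalize the objective to a nonnegative integer cost $c$. The function $F$ returns a better neighbor if one exists, and its argument otherwise. Strings that encode no solution receive a cost above all others and are mapped to the initial solution. The fixed points of $F$ are then the local optima.

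Now consider a rooted tree with node set $V$. Each node $v$ carries a variable $z_v\in\{0,1\}$ and *contributes* an amount $a_vz_v+a'_v$, where $a_v\neq0$ and $a'_v$ are integers. We often identify a node with its variable. The *load* $S_v$ is the sum of the contributions on the path from the root to $v$, including $v$.

A *tree function* is an affine function of $z$ with integer coefficients plus a sum of terms $w(S_v-b)^+$ with integers $w>0$ and $b$. Since $S_v$ is affine, the distance $\operatorname{dist}(S_v,[b,b'])$ of a load from an interval with integer endpoints is a tree function.

A *tree problem* consists of two tree functions $f_0,f_1$ on the same tree. Its solutions are the pairs $(m,z)$ with a *mode* $m\in\{0,1\}$, and the cost of $(m,z)$ is $f_m(z)$. A neighbor is obtained by flipping one variable $z_v$ or by switching the mode.

### 2.2. Evaluation of a circuit

The *literals* of a binary quantity $\zeta$ are $\zeta$ and $1-\zeta$. We assume that a circuit has gates $1,\dots,g$, of which the first $e$ are the inputs. Every other gate is the conjunction of two literals of earlier gates. Different output bits are different gates.

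The next lemma reads the leading digits of a load, evaluates a circuit on them and removes them from the load.

**Lemma 2.1.** *Let $D_1,\dots,D_g$ be even positive integers with $D_j=10D_{j+1}$. Let $v$ be a node such that, for all $z$,*

$$S_v=\sum_{j=1}^e2D_j\xi_j+R,\qquad 0\le R\le D_g/4,$$

*where the $\xi_j$ are literals of variables on the path from the root to $v$. Let a circuit with $g$ gates and inputs $\xi_1,\dots,\xi_e$ be given. Let $R'=\sum_j\gamma_j\ell_j$, where $\ell_j$ is a literal of gate $j$ and the $\gamma_j$ are nonnegative integers with sum at most $D_g/4$.*

*Then we can attach a path $u_1,u'_1,\dots,u_g,u'_g$ below $v$. Each new variable has a* correct value*, which depends only on the inputs, and a* penalty*, which is a nonnegative tree function, such that:*

(a) *if all earlier variables of the path are correct, the penalty of a variable is 0 exactly when it is correct;*

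(b) *the correct value of $u_j$ is the value of gate $j$;*

(c) *if the whole path is correct, its last node has load $R-R'$.*

**Proof.** For an input gate put $\sigma_j=2\xi_j$. For any other gate let $\sigma_j$ be the sum of its two literals, written in the variables $u_i$. If $u_1,\dots,u_{j-1}$ equal the values of their gates, then gate $j$ has the value $\lfloor\sigma_j/2\rfloor$. We define the correct values successively by $2u_j+u'_j=\sigma_j$. This gives (b).

Node $u'_j$ contributes $-D_ju'_j$. Node $u_j$ contributes $-2D_ju_j-\gamma_j\ell_j$, with $\ell_j$ written in $u_j$. In addition it contributes $D_i\ell$ for every occurrence of a literal $\ell$ of $u_j$ in a sum $\sigma_i$, $i>j$. The coefficient of $u_j$ is nonzero, because $\sum_{i>j}2D_i<2D_j/9$ and $\gamma_j\le D_j/4$.

Suppose that the variables of the gates $1,\dots,j-1$ are correct. Then the amounts $D_i\sigma_i$ with $i<j$ have been cancelled, and the loads of $u_j$ and $u'_j$ are

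$$D_j(\sigma_j-2u_j)+E\qquad\text{and}\qquad D_j(\sigma_j-2u_j-u'_j)+E .$$

Here $E$ consists of $R$, a part of $-R'$, and parts of the amounts $D_i\sigma_i$ with $i>j$. For both values of $u_j$ we have $|E|\le 2D_j/9+D_g/4<D_j/2$.

As penalties we take the distances of the two loads from $[-D_j/2,\,3D_j/2]$ and $[-D_j/2,\,D_j/2]$, respectively. The first vanishes exactly when $\sigma_j-2u_j\in\{0,1\}$, and the second exactly when $\sigma_j=2u_j+u'_j$. This proves (a). For $j=g$ and a correct path we have $E=R-R'$, which is (c). □

### 2.3. The two objective functions

Let a descent problem be given. The tree will have two registers $x,y\in\{0,1\}^k$. In mode 0 improving flips copy $x$ to $y$, and in mode 1 they write $F(y)$ to $x$.

We use one circuit that computes $c(x)$ from $x$, and one that computes $F(y)$ and $c(F(y))$ from the literals $1-y_i$. After padding, both have $q\ge k$ gates. Put $M_j=10^{2q+1-j}$ for $j=1,\dots,2q$.

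The tree starts with the path $x_1,\dots,x_k,y_1,\dots,y_k$. Node $x_i$ contributes $2M_{q+i}x_i$ and node $y_i$ contributes $2M_i(1-y_i)$. We write

$$X(x)=\sum_{i=1}^k2M_{q+i}x_i,\qquad\text{so that } 0\le X(x)<2M_q/9 .$$

By Lemma 2.1 we attach the following paths.

| Path | Below | Circuit | $D_j$ | $R$ | $R'$ |
|---|---|---|---|---|---|
| $P_x$ | $x_k$ | $c(x)$ | $M_{q+j}$ | $0$ | $0$ |
| $P_y$ | $y_k$ | $F(y)$ and $c(F(y))$ | $M_j$ | $X(x)$ | $X(F(y))$ |
| $P_i$, $2\le i\le k$ | $y_i$ | only the inputs $1-y_j$, $j<i$ | $M_j$ | $2M_i(1-y_i)+X(x)$ | $\sum_{j<i}2M_{q+j}y_j$ |

The bounds required in the lemma hold. For $P_i$ note that $R\le(2+\tfrac29)M_i<M_{i-1}/4$.

Let $S^y$ and $S^i$ be the loads of the last nodes of $P_y$ and $P_i$, and let $S^1$ be the load of $y_1$. With the register variables $x_i$ and $y_i$ we associate the terms

$$\psi_i=\operatorname{dist}\bigl(S^y,[-M_{q+i},M_{q+i}]\bigr)\qquad\text{and}\qquad\chi_i=|S^i-M_i-M_{q+i}|,$$

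respectively. Let $\tilde c_x$ and $\tilde c_y$ be the binary numbers currently held by the variables of the cost outputs on $P_x$ and $P_y$. They are affine in $z$.

We form one list of terms for each mode. The name of a path stands for its penalties in path order.

$$\begin{aligned}
m=0:&\quad P_x,\ \ 2\tilde c_x,\ \ \chi_1,\ P_2,\ \chi_2,\ \dots,\ P_k,\ \chi_k,\ \ P_y;\\
m=1:&\quad P_y,\ \ 2\tilde c_y+1,\ \ \psi_1,\dots,\psi_k,\ \ P_x,\ \ P_2,\dots,P_k .
\end{aligned}$$

The lists have the same length $T$. In both, the term in position $2q+1$ is called the *cost term*. Let $B$ be an integer exceeding all possible values of all terms. Multiply the $j$th term of list $m$ by $B^{T-j}$ and let $f_m$ be the sum. All terms are nonnegative integers, so two solutions are compared by comparing their lists of values lexicographically. The construction takes polynomial time.

Let $[x,y]$ be the assignment with registers $x,y$ in which all attached paths are correct. The *target* of a solution with registers $x,y$ is $[x,x]$ in mode 0 and $[F(y),y]$ in mode 1. Register $x$ is *active* in mode 0 and register $y$ in mode 1. The variables outside the active register correspond one to one to the terms other than the cost term. We order these variables as in the list.

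**Lemma 2.2.** *Consider a term, and suppose that the variables of all earlier terms agree with the target. If it is the cost term, or if its own variable agrees with the target, then it has the same value as at the target. Otherwise its value is larger.*

**Proof.** The inputs of each path belong to the active register or precede the path in the list. Hence Lemma 2.1 gives the claim for the penalties and the cost term.

For $\psi_i$, the path $P_y$ is correct and $x_j=F_j(y)$ for $j<i$. Thus

$$S^y=\sum_{j\ge i}2M_{q+j}\bigl(x_j-F_j(y)\bigr).$$

The summands with $j>i$ have total absolute value below $2M_{q+i}/9$. So $\psi_i=0$ exactly when $x_i=F_i(y)$.

For $\chi_i$, we have $y_j=x_j$ for $j<i$, and $P_i$ is correct if $i\ge2$. Thus $S^i=2M_i(1-y_i)+s$ with $s=\sum_{j\ge i}2M_{q+j}x_j$, and

$$\chi_i=\begin{cases}M_i-(s-M_{q+i})&\text{if }y_i=1,\\ M_i+(s-M_{q+i})&\text{if }y_i=0.\end{cases}$$

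The number $s-M_{q+i}$ depends only on $x$. It is positive if $x_i=1$ and negative if $x_i=0$. So $y_i=x_i$ gives the smaller value. □

**Theorem 2.1.** *The tree problem constructed above has the following properties.*

(a) *Its local optima are exactly the solutions $(0,[x,x])$ with $F(x)=x$. All their neighbors are strictly worse.*

(b) *If $c(x)<c(x')$, then $(0,[x,x])$ is better than $(0,[x',x'])$.*

(c) *If $F(x)\ne x$, iterative improvement leads from $(0,[x,x])$ to $(0,[F(x),F(x)])$, and in every step the best neighbor is unique.*

**Proof.** If $z$ differs from its target, then by Lemma 2.2 flipping the first deviating variable is an improvement. If $z$ equals its target, every flip of a variable is strictly worse. Outside the active register this follows from Lemma 2.2. A flip in the active register makes the first path of the list incorrect, so that one of the first $2q$ terms becomes positive.

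It remains to consider a switch of the mode at a target. There the first $2q$ terms vanish in both modes. At $(1,[F(y),y])$ the switch changes the cost term from $2c(F(y))+1$ to $2c(F(y))$, which is an improvement. At $(0,[x,x])$ it changes the cost term from $2c(x)$ to $2c(F(x))+1$. This is an improvement if $F(x)\ne x$, and strictly worse otherwise. This proves (a), and (b) is immediate.

For (c), the first step is forced and leads to $(1,[x,x])$. As long as the first path of the list is correct, flipping the first deviating variable is strictly better than every other flip. Indeed, a flip of an earlier variable or in the active register is a deterioration. A flip of a later variable leaves the first deviating term above its target value. So it suffices to show that switching the mode is a deterioration until the target is reached.

At $(1,[x,x])$ the switch would undo the last step. The first flip then changes a bit of the register $x$. From this moment $P_x$ is incorrect until the register holds $F(x)$ and $P_x$ has been repaired. During this time a switch would make one of the first $2q$ terms positive. The paths $P_2,\dots,P_k$ stay correct, so we arrive at $(1,[F(x),x])$. The next step is forced and leads to $(0,[F(x),x])$.

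Here the switch would again undo the last step. Let $i$ be the least index with $x_i\ne F_i(x)$. The paths $P_2,\dots,P_i$ depend only on $y_1,\dots,y_{i-1}$, so the first deviating variable is $y_i$. After its flip, $P_y$ is incorrect until the target is reached, because $P_y$ comes last in the list. Hence we arrive at $(0,[F(x),F(x)])$. □

## 3. The problem $1\|\sum w_iT_i$

### 3.1. Basic properties

We first bring a tree problem into a form in which the mode is an ordinary node.

By complementing variables and adjusting the thresholds, we may assume that each node contributes $a_vz_v$ with $a_v>0$. Put $A=\sum_{v\in V}a_v$. Write the nonlinear terms of $f_m$ as $w_h(S_{v(h)}-b_h)^+$, $h\in K_m$, with disjoint index sets $K_0,K_1$. We call the indices $h$ *sensors*. We may assume $0\le b_h\le A$, since all other terms are affine. After doubling $f_0$ and $f_1$ we have $w_h\ge2$.

Add a new root 0 with $z_0=m$ and $a_0=N$, where $N\ge A$ is fixed below. For a node $v$, let $U_v$ be the sum of $a_uz_u$ over its proper ancestors. Thus

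$$U_0=0,\qquad 0\le U_v-Nm\le A\quad(v\in V).\tag{3.1}$$

For a sensor put $U_h=Nm+S_{v(h)}$. Let $b'_h=b_h$ for $h\in K_0$ and $b'_h=N+b_h$ for $h\in K_1$, and define

$$H(m,z)=\sum_{h\in K_0\cup K_1}w_h(U_h-b'_h)^+ .$$

For $m=0$ the terms from $K_1$ vanish. For $m=1$ the terms from $K_0$ equal $w_h(N+S_{v(h)}-b_h)$. Hence $f_m-H$ is affine in $z$ for each $m$, and

$$f_m(z)=H(m,z)-m\sum_{v\in V}\beta_vz_v+\Lambda(m,z),\tag{3.2}$$

where $\Lambda$ is affine and the integers $\beta_v$ do not depend on $N$.

Adding the zero function $w(S_v)^+-wS_v$ to $f_1$ increases $\beta_u$ by $wa_u$ for $v$ and each of its ancestors in $V$. So we may assume that all $\beta_v$ are positive. Put $\beta=\max_v\beta_v$ and $\beta_0=0$.

Next we distribute positions $1,\dots,Q$ by a depth first traversal of the extended tree. When node $v$ is entered, it receives the next position $l_v$. Then each sensor $h$ with $v(h)=v$ receives one position $l_h=r_h$. Then the subtrees of $v$ are treated, and finally $v$ receives a second position $r_v$. Let $o(s)$ be the node or sensor that *owns* position $s$. The nodes $u$ with $l_u<s<r_u$ are exactly those that occur in $U_{o(s)}$. We fix

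$$N=200\,\beta A^2Q^3 .$$

**Definition 3.1.** A scheduling instance *represents* the tree problem for a neighborhood if there are distinct sequences $\pi(m,z)$, called *regular*, such that:

(R1) two regular sequences are neighbors exactly when the corresponding solutions are neighbors;

(R2) up to an additive constant, $W(\pi(m,z))$ differs from $f_m(z)$ by at most $1/4$;

(R3) every other sequence has a better neighbor and is worse than all regular sequences.

Since $f_0,f_1$ take integer values, (R2) preserves all strict inequalities between solutions. For (R3) it suffices that every nonregular sequence can be improved in one move by more than the largest difference between the values of two regular sequences. Repeating such moves must end in a regular sequence, and this gives the second half of (R3).

Both constructions contain a large number $L$, which is chosen last. The symbols $O(1)$, $O(L)$ and $O(1/L)$ refer to $L$ only and are uniform over all sequences. The hidden constants are sums and products of the data fixed before $L$. Like the coefficients of $L$ in our estimates, they have polynomial encoding length. So a sufficiently large $L$ can be computed in polynomial time. Rational data are made integral at the end by scaling all times and all weights.

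### 3.2. The interchange neighborhood

Put $\varepsilon=1/(100Q^2)$. Each node $v$, including the root, gives two jobs $v^-$ and $v^+$. If $\delta_v$ is the depth of $v$, their processing times and weights are

$$p_{v^-}=L,\qquad p_{v^+}=L+a_v,\qquad w_{v^-}=1+10\varepsilon\delta_v,\qquad w_{v^+}=w_{v^-}+\beta_v/N .$$

Each sensor $h$ gives one job with processing time $L$ and weight $w_h$.

We have $\beta_v/N\le\varepsilon/(2Q)$. Hence the weights of node jobs lie in $[1,1+5\varepsilon Q]$. Moreover, all sensors and all jobs of proper descendants of $v$ are heavier than both jobs of $v$ by at least $9\varepsilon$.

Let $t_s=sL+\sum_{u:\,r_u\le s}a_u$. The due dates of $h$ and $v^+$ are

$$d_h=t_{l_h}+b'_h,\qquad d_{v^+}=(l_v+2\varepsilon)L .$$

The due date of $v^-$ is determined by

$$w_{v^+}(t_{r_v}-d_{v^+})-w_{v^-}(t_{r_v}-d_{v^-})=\lambda_v,\tag{3.3}$$

where the numbers $\lambda_v$ will be chosen independently of $L$. From (3.3) we get $|d_{v^-}-d_{v^+}|\le\varepsilon L/2+O(1)$. So both due dates lie in $[(l_v+\varepsilon)L,\,(l_v+3\varepsilon)L]$.

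A sequence is regular if every position holds a job of its owner. We put $z_v=1$ if $v^+$ is in position $l_v$. For example, if $V=\{1\}$ and there is one sensor $h$, then $m=1$, $z_1=0$ corresponds to $(0^+,1^-,h,1^+,0^-)$. Condition (R1) is clear.

**Lemma 3.1.** *The numbers $\lambda_v$ can be chosen independently of $L$ such that* (R2) *holds.*

**Proof.** In a regular sequence sensor $h$ finishes at $t_{l_h}+U_h$, so the sensors together cost $H(m,z)$. The job in position $l_v$ is on time. The job in position $r_v$ finishes at $t_{r_v}+U_v$ and is late. By (3.3) it costs

$$w_{v^-}(t_{r_v}+U_v-d_{v^-})+(1-z_v)\bigl(\lambda_v+\beta_vU_v/N\bigr).$$

By (3.1), replacing $\beta_vU_v/N$ by $\beta_vm$ for all $v$ causes a total error of at most $Q\beta A/N<1/4$. Up to this error and a constant, the objective value is

$$H(m,z)-m\sum_v\beta_vz_v+\Lambda'(m,z)-\sum_v\lambda_vz_v,\tag{3.4}$$

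where $\Lambda'$ is linear and depends neither on $L$ nor on the $\lambda_v$. The last sum includes $z_0=m$. So we can choose the $\lambda_v$ such that the linear parts of (3.2) and (3.4) coincide. □

**Lemma 3.2.** *Every nonregular sequence can be improved by at least $3\varepsilon L-O(1)$ by one interchange. Hence* (R3) *holds.*

**Proof.** Call $l_o$ the *due position* of the jobs of an owner $o$. A job with due position $l$ has its due date between $lL$ and $(l+3\varepsilon)L$. In every sequence the job in position $s$ finishes at $sL+O(1)$. An interchange therefore changes the total cost of the other jobs by $O(1)$. We call a job *premature* if it stands before its due position.

*Case 1: There is a premature job.* Let $i$ be the last one, let $s$ be its position and let $o$ be its owner. Exactly $r_o-l_o+1$ jobs have their due position in $[l_o,r_o]$. One of them is $i$, and $s<l_o$. Hence some position $t\in[l_o,r_o]$ holds a job $j$ whose due position lies outside this interval. Since $j$ is not premature, its due position is at most $l_o-1$.

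Interchange $i$ and $j$, and put $\Delta=t-l_o$. The cost of $j$ decreases by at least $(\Delta+1-3\varepsilon)L-O(1)$. The cost of $i$ increases by at most $(1+5\varepsilon Q)\Delta L+O(1)$. This also holds if $i$ is a sensor, since then $\Delta=0$. The improvement is at least

$$(1-3\varepsilon-5\varepsilon Q^2)L-O(1)\ \ge\ L/2-O(1).$$

*Case 2: No job is premature.* Let $s$ be the first position whose job $i$ does not belong to $o(s)$. The due position of $i$ is smaller than $s$, and all earlier positions hold jobs of their owners. So $i$ is the second job of a node $u$ with $l_u<s<r_u$. The owner $o(s)$ is a sensor or a proper descendant of $u$. One of its jobs, say $j$, stands in a position $t>s$. Its due position is at most $s$, and $w_j\ge w_i+9\varepsilon$.

Interchanging $i$ and $j$ gains at least

$$w_j(t-s-3\varepsilon)L-w_i(t-s)L-O(1)\ \ge\ \bigl((w_i+9\varepsilon)(1-3\varepsilon)-w_i\bigr)(t-s)L-O(1).$$

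Since $w_i+9\varepsilon\le2$, this is at least $3\varepsilon L-O(1)$.

By (R2) the values of regular sequences differ by $O(1)$, so (R3) follows. □

### 3.3. The shift neighborhood

Now a variable is represented by a single job with two possible places. The places are separated by long jobs $J_1,\dots,J_Q$, called *walls*. Nodes and sensors give one *small* job each.

For each node or sensor $j$ define the affine function

$$e_j(s)=\frac{2(s-r_j)-1}{(4Q)^{r_j}} .$$

Put $G(0)=0$ and $G(s)=s+e_{o(s)}(s)$ for $s=1,\dots,Q$. Since $-\frac12<e_{o(s)}(s)<0$, all differences $G(s)-G(s-1)$ lie between $\frac12$ and $\frac32$. For the nodes, including the root, put

$$\rho=\beta/N,\qquad \omega_v=\rho a_v\bigl(1+2(4Q)^{-r_v}\bigr),\qquad\tau_v=\beta_v/\omega_v .$$

Then $\rho<1$, $\omega_v\le2\rho a_v$ and $0\le\tau_v\le N$. Let $\theta_s$ be the total processing time of the small jobs $j$ with $r_j<s$. The data are as follows, where the $\lambda_v$ are again independent of $L$.

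| Job | Processing time | Weight | Due date |
|---|---|---|---|
| wall $J_s$ | $L$ | $\rho L\,(G(s)-G(s-1))$ | $sL$ |
| sensor $h$ | $1$ | $w_h$ | $l_hL+\theta_{l_h}+1+b'_h$ |
| node $v$ | $a_v$ | $\omega_v+\dfrac{\lambda_v}{(r_v-l_v)L}$ | $l_vL+\theta_{l_v}+a_v+\tau_v$ |

All weights are positive for large $L$. A small job is in *slot* $s$ if exactly $s$ walls precede it. A sequence is regular if the walls are in their natural order and each small job $j$ is in slot $l_j$ or $r_j$. We put $z_v=1$ if $v$ is in slot $l_v$. The example above becomes $(J_1,0,J_2,J_3,h,J_4,1,J_5)$.

Shifting a small job changes only its own slot. Shifting a wall without changing the order of the walls passes at most one small job of a regular sequence. Hence (R1) holds.

Suppose that the walls are in their natural order and that each small job $j$ is in slot $s_j$. The tardiness of a wall is the total length of the small jobs before it. So the walls cost exactly $L\sum_j\rho p_j(G(Q)-G(s_j))$, and

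$$W=L\sum_j\varphi_j(s_j)+O(1),\qquad\varphi_j(s)=\omega_j(s-l_j)^++\rho p_j\bigl(G(Q)-G(s)\bigr),\tag{3.5}$$

where $\omega_h=w_h$ for a sensor.

**Lemma 3.3.** *The function $\varphi_j$ attains its minimum on $\{0,\dots,Q\}$ exactly at $l_j$ and $r_j$. All other values exceed the minimum by at least $\rho(4Q)^{-Q}$.*

**Proof.** Up to $s=l_j$ the function decreases by at least $\rho/2$ in each step. For a sensor it then increases by at least $2-3\rho/2$ in each step.

For a node $v$ and $s\ge l_v$, the definition of $\omega_v$ gives

$$\varphi_v(s)-\varphi_v(l_v)=\rho a_v\bigl(e_v(s)-e_{o(s)}(s)\bigr).$$

This is 0 for $s=r_v$. For $s>r_v$ we have $e_v(s)\ge(4Q)^{-r_v}$ and $e_{o(s)}(s)<0$. For $l_v<s<r_v$ we have $r_{o(s)}<r_v$. Therefore $e_{o(s)}(s)\le-4Q\,(4Q)^{-r_v}$, whereas $e_v(s)\ge-2Q\,(4Q)^{-r_v}$. □

**Lemma 3.4.** *The numbers $\lambda_v$ can be chosen independently of $L$ such that* (R2) *and* (R3) *hold.*

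**Proof.** In a regular sequence a small job $j$ in slot $s$ finishes at $sL+\theta_s+p_j+U_j$. So the sensors cost $H(m,z)$. The tardiness of a node job $v$ is $(U_v-\tau_v)^+$ if $z_v=1$. If $z_v=0$, it is

$$(r_v-l_v)L+\theta_{r_v}-\theta_{l_v}+U_v-\tau_v .$$

For $v\in V$ we replace $U_v$ by $Nm$. By (3.1) the total error in the objective value is at most $2\rho A^2+O(1/L)\le\frac1{100}+O(1/L)$. Since $0\le\tau_v\le N$, the tardiness of $v$ becomes

$$m(N-\tau_v)+(1-z_v)\bigl((r_v-l_v)L+\theta_{r_v}-\theta_{l_v}-\tau_v+m\tau_v\bigr).$$

For the root the same formula holds without the first summand, because $U_0=\tau_0=0$.

Now multiply by the weights. The second part of the weight of $v$ contributes $\lambda_v(1-z_v)+O(1/L)$. The terms $\omega_v(r_v-l_v)L(1-z_v)$ and the cost of the walls add up to $L\sum_j\varphi_j(s_j)$. By Lemma 3.3 this is the same for all regular sequences. The only remaining terms that are not affine are

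$$\omega_v\tau_v\,m(1-z_v)=\beta_v\,m(1-z_v).$$

So, up to a constant and an error below $1/4$, the objective value has the form (3.4). We choose the $\lambda_v$ as in Lemma 3.1 and obtain (R2).

For (R3) consider a nonregular sequence. If its walls are in their natural order, some small job $j$ is not in slot $l_j$ or $r_j$. By (3.5) and Lemma 3.3, shifting it to slot $l_j$ gains at least $\rho(4Q)^{-Q}L-O(1)$.

Otherwise let $s$ be the largest index such that the $s$th wall of the sequence is not $J_s$. That wall is some $J_t$ with $t<s$. It is late by at least $L$, and $J_s$ precedes it. Shift $J_s$ directly behind $J_t$. Afterwards $J_s$ has tardiness $O(1)$ and costs $O(L)$, and no other job is delayed. The wall $J_t$ finishes $L$ time units earlier. So the gain is at least $\rho L^2/2-O(L)$. □

### 3.4. Local optima and secondary neighborhoods

Lemmas 3.1–3.4 show that every tree problem can be represented for either neighborhood. Applying this to Theorem 2.1, with $\pi_x=\pi(0,[x,x])$, gives the following simulation.

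**Theorem 3.1.** *Let $\mathcal N$ be $\mathcal N_{\rm int}$ or $\mathcal N_{\rm sh}$. For every descent problem one can construct in polynomial time an instance of $1\|\sum w_iT_i$ with distinct sequences $\pi_x$, $x\in\{0,1\}^k$. The string $x$ and the sequence $\pi_x$ can be computed from each other in polynomial time, and:*

(a) *the local optima for $\mathcal N$ are exactly the sequences $\pi_x$ with $F(x)=x$;*

(b) *$c(x)<c(x')$ implies $W(\pi_x)<W(\pi_{x'})$;*

(c) *iterative improvement started in $\pi_x$ passes through $\pi_{F(x)}$.*

**Theorem 3.2.** *Finding a local optimum of $1\|\sum w_iT_i$ is PLS-complete for $\mathcal N_{\rm int}$ and for $\mathcal N_{\rm sh}$. It is PLS-hard for every neighborhood that contains one of them.*

**Proof.** Both neighborhoods have size $O(n^2)$, so the problems belong to PLS. Hardness follows from Section 2.1 and Theorem 3.1(a). A local optimum for a larger neighborhood is also one for the smaller neighborhood. □

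The dynasearch neighborhood contains $\mathcal N_{\rm int}$ and can be searched in polynomial time [2], so it is PLS-complete as well. In Section 3.2 all processing times lie in $[L,L+N]$. For $\mathcal N_{\rm int}$ the theorem therefore holds even if the processing times differ by a factor of at most $1+\eta$, for any fixed $\eta>0$.

**Theorem 3.3.** *Consider iterative improvement with $\mathcal N_{\rm int}$ or $\mathcal N_{\rm sh}$, always moving to a best neighbor and breaking ties by a fixed polynomial rule.*

(a) *For every $k$ there is an instance of polynomial size with $O(k^2)$ jobs, and an initial sequence from which at least $2^k-1$ steps are taken.*

(b) *Given an instance, an initial sequence and two jobs, it is PSPACE-complete to decide which of the two jobs comes first in the final sequence.*

**Proof.** (a) Read $x$ as a number and take $F(x)=\min\{x+1,2^k-1\}$ and $c(x)=2^k-1-x$. The circuits have $O(k)$ gates, so there are $O(k^2)$ nodes, sensors and jobs. Start in $\pi_0$ and apply Theorem 3.1(c).

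(b) The procedure runs in polynomial space. Conversely, consider a deterministic machine with a polynomial space bound. Let $x$ consist of a configuration and a counter whose range exceeds the running time. Unless the counter is at its maximum, $F$ increases it and performs one step of the machine, leaving halting or invalid configurations unchanged. At the maximum, $F(x)=x$. Let $c$ be the distance of the counter from its maximum.

The configurations can be encoded so that one bit of the fixed point reached indicates acceptance. In a regular sequence the value of $z_v$ is given by the order of $v^+$ and $v^-$, or by the order of $v$ and $J_{r_v}$. □

We now turn to the approach of [1].

**Definition 3.2.** A *polynomial secondary neighborhood* for a neighborhood $\mathcal N_1$ assigns to each instance a nonempty set $\mathcal S_2$ of local optima for $\mathcal N_1$, and to each $\pi\in\mathcal S_2$ a set $\mathcal N_2(\pi)\subseteq\mathcal S_2$. Membership in $\mathcal S_2$ can be tested, and $\mathcal N_2(\pi)$ can be listed, in polynomial time. It is *weakly connected* if a global optimum is reachable from every $\pi\in\mathcal S_2$. It is *strongly connected* if every element of $\mathcal S_2$ is reachable from every other.

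The definition does not require that a first element of $\mathcal S_2$ can be found efficiently.

**Theorem 3.4.** *Let $\mathcal N_1$ contain $\mathcal N_{\rm int}$ or $\mathcal N_{\rm sh}$. Unless* P = NP*, the problem $1\|\sum w_iT_i$ has no weakly connected polynomial secondary neighborhood for $\mathcal N_1$.*

**Proof.** As in [7], we use a problem whose local optima are the satisfying assignments of a formula $\Phi$ and one further solution. We may assume that the zero string does not satisfy $\Phi$. For satisfying $x$ put $F(x)=x$ and $c(x)=0$. For all other $x$ put $F(x)=0$, with $c(0)=1$ and $c(x)=2$ for $x\neq0$. Apply Theorem 3.1 to the neighborhood contained in $\mathcal N_1$.

If $\Phi$ is unsatisfiable, then $\mathcal S_2=\{\pi_0\}$. If $\Phi$ is satisfiable, then $\pi_0$ is not globally optimal. In this case either $\pi_0\notin\mathcal S_2$, or $\mathcal N_2(\pi_0)$ contains a sequence other than $\pi_0$. The two situations can be distinguished in polynomial time. □

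## 4. The problem $1\|\sum T_i$

With unit weights, the construction of Section 3.2 still works for a path with a single sensor. Differences between the processing times take over the role of the weights.

**Theorem 4.1.** *Given an instance of $1\|\sum T_i$ and a local optimum for $\mathcal N_{\rm int}$, it is NP-complete to decide whether there is another one.*

**Proof.** Membership in NP is clear. Let positive integers $a_1,\dots,a_k$ and $b\ge2$ form an instance of the subset sum problem. Put $q=k+1$, $a_q=b$, $A=\sum_{v\le q}a_v$ and $S_v=\sum_{u\le v}a_uz_u$. Consider

$$f(z)=(S_q-b)^+-\tfrac12\sum_{v\le k}z_v-\bigl(b-\tfrac12\bigr)z_q$$

with single flips as moves.

If $z_q=1$, then $f=\sum_{v\le k}(a_v-\frac12)z_v-b+\frac12$. Here $(0,\dots,0,1)$ is the only local optimum, and its value is $\frac12-b$. Now let $z_q=0$. If $S_k<b$, flipping $z_q$ is an improvement. If $S_k>b$, removing any chosen item is an improvement. If $S_k=b$, every flip increases $f$, and $f\ge-b/2>\frac12-b$. So the further local optima are exactly the solutions of the subset sum instance.

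To represent $f$, take the path $1,\dots,q$ with one sensor $h$ at its end and no additional root. Thus $l_v=v$, $l_h=q+1$ and $r_v=2q+2-v$. Jobs and regular sequences are as in Section 3.2, but now all weights are 1 and

$$p_h=L,\qquad p_{v^-}=L+(q+1-v)M,\qquad p_{v^+}=p_{v^-}+a_v .$$

First $M$ and then $L$ is chosen large. Let $t_s$ be the completion time of position $s$ in the regular sequence for $z=0$, and put

$$d_h=t_{q+1}+b,\qquad d_{v^-}=t_v+A+|\lambda_v|,\qquad d_{v^+}=d_{v^-}+\lambda_v .$$

Up to a constant, the total tardiness equals $\sum_i\max\{C_i,d_i\}$. In a regular sequence the job in position $l_v$ is on time, and the sensor finishes at $t_{q+1}+S_q$. The job in position $r_v$ is late and finishes at $t_{r_v}+S_{v-1}$. Up to a constant the value is therefore

$$(S_q-b)^++\sum_v\bigl(S_{v-1}+\lambda_vz_v\bigr).$$

We choose the $\lambda_v$, independently of $M$ and $L$, such that this equals $f(z)$.

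It remains to verify (R3). Case 1 in the proof of Lemma 3.2 applies with $\varepsilon=0$, since a job with due position $l$ now has due date $lL+O(1)$. It gives a gain of at least $L-O(1)$.

In Case 2 we choose $i,j,s,t$ as before. Now $i$ is longer than $j$ by at least $M-A$. Let $C$ be the completion time of $i$ before the interchange, and $C'$ that of $j$ afterwards. After the interchange the first $s$ jobs are as in a regular sequence, so $t_s\le C'\le C-(M-A)$. With $\Gamma=A+2\max_v|\lambda_v|$ we have $d_j\le t_s+\Gamma$. Hence

$$\max\{C',d_j\}\le C-(M-A-\Gamma).$$

In position $t$ job $i$ is late and finishes when $j$ finished before. The jobs in between finish earlier. So the gain is at least $M-A-\Gamma$, which exceeds the range of $f$ for large $M$.

Thus the local optima of the scheduling instance correspond one to one to those of $f$. □

In this instance the given local optimum has a smaller value than all further ones. Listing its secondary neighbors in a strongly connected neighborhood would therefore decide the subset sum problem. This remains true if, as in [1], only representatives of the local optima are kept.

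**Corollary 4.1.** *Unless* P = NP*, the problem $1\|\sum T_i$ has no strongly connected polynomial secondary neighborhood for $\mathcal N_{\rm int}$ whose set $\mathcal S_2$ contains a sequence of every locally optimal objective value.*

## 5. Concluding remarks

We have shown that interchanges alone, or shifts alone, can simulate an arbitrary polynomial local search on one machine with total weighted tardiness. The simulation preserves the local optima one to one. Under the usual complexity assumptions, it rules out both a polynomial procedure for computing a local optimum and a weakly connected polynomial secondary neighborhood.

The instances contain exponentially large numbers. For Theorems 3.2 and 3.3 this is natural, since iterative improvement stops after polynomially many steps on polynomially bounded integer data. So there is no conflict with the good behavior observed on benchmark instances.

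Two questions are left open. Theorem 3.3 concerns the choice of a best neighbor, and we have not proved an unconditional exponential bound for every choice of improving moves. We also do not know whether a local optimum of $1\|\sum T_i$ for $\mathcal N_{\rm int}$ or $\mathcal N_{\rm sh}$ can be found in polynomial time.

## References

[1] P. Brucker, J. Hurink and F. Werner, Improving local search heuristics for some scheduling problems—I, Discrete Appl. Math. 65 (1996) 97–122.

[2] R.K. Congram, C.N. Potts and S.L. van de Velde, An iterated dynasearch algorithm for the single-machine total weighted tardiness scheduling problem, INFORMS J. Comput. 14 (2002) 52–67.

[3] H.A.J. Crauwels, C.N. Potts and L.N. Van Wassenhove, Local search heuristics for the single machine total weighted tardiness scheduling problem, INFORMS J. Comput. 10 (1998) 341–350.

[4] J. Du and J.Y.-T. Leung, Minimizing total tardiness on one machine is NP-hard, Math. Oper. Res. 15 (1990) 483–495.

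[5] D. Dumrauf, B. Monien and K. Tiemann, Multiprocessor scheduling is PLS-complete, in: Proc. 42nd Hawaii International Conference on System Sciences (2009).

[6] M.J. Geiger, The single machine total weighted tardiness problem—Is it (for metaheuristics) a solved problem?, arXiv:0907.2990 (2009).

[7] D.S. Johnson, C.H. Papadimitriou and M. Yannakakis, How easy is local search?, J. Comput. System Sci. 37 (1988) 79–100.

[8] Y. Kobayashi, K. Kurita and Y. Yamaguchi, Finding one local optimum is easy—but what about two?, arXiv:2507.07524 (2025).

[9] M.W. Krentel, Structure in locally optimal solutions, in: Proc. 30th Annual Symposium on Foundations of Computer Science (1989) 216–221.

[10] B. Manthey and J. van Rhijn, Counting locally optimal tours in the TSP, arXiv:2410.18650 (2024).

[11] L. Rohwedder, A. Safari and T. Vredeveld, A k-swap local search for makespan scheduling, arXiv:2401.05956 (2024).

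[12] A.A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comput. 20 (1991) 56–87.
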